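# The order of independence needed for asymptotically optimal histogram selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identically distributed observations are drawn from a bounded, compactly supported multivariate density that satisfies Stone's lower bound on the histogram bias. Cross-validation is shown to remain asymptotically optimal for integrated squared error if every eight of the observations are independent, however large the finite collection of histograms. Eight cannot be replaced by seven. On the line, for any collection of algebraic size containing the regular partitions of the unit interval, every selection rule fails for some such density and some seven-wise independent sequence. Cross-validation itself can fail, with probability one, for an infinitely differentiable density.

*AMS 2020 subject classifications.* Primary 62G07; secondary 62G20, 60F15.

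*Key words and phrases.* Histogram, cross-validation, limited independence, lower bound.

## 1. Statement of the main results.

Let $X_1,X_2,\dots$ be $\mathbb R^d$-valued random variables, each with distribution $P$ and density $p$. They are *$k$-wise independent* if every $k$ of them are independent. Write $P_n$ for the empirical distribution of the first $n$. A grid $h=(a,b)\in\mathbb R^d\times(0,\infty)^d$ has cells
$$I_{hz}=\prod_{j=1}^d[a_j+(z_j-1)b_j,\ a_j+z_jb_j),\qquad z\in\mathbb Z^d,$$
of volume $v_h$. On $I_{hz}$ put $p_{nh}=P_n(I_{hz})/v_h$ and $p_h=P(I_{hz})/v_h$. Set
$$L_{nh}=\int(p_{nh}-p)^2,\qquad u_h^2=\int(p_h-p)^2 .$$

Let $H_n$ be a nonempty finite set of grids, over which maxima and minima in $h$ are taken. A selection rule $h_n$ chooses a member of $H_n$ from the first $n$ observations. It is *asymptotically optimal* if $L_{nh_n}/\min_hL_{nh}\to1$ with probability one. The cross-validation rule $\hat h_n$ minimizes
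$$K_{nh}=\frac1{v_h}\Big(\frac2n-\sum_zP_n^2(I_{hz})\Big).$$

**CONDITION 1.** For some $\alpha,\beta>0$, $u_h^2\ge\alpha\min(v_h^\beta,1)$ for all $n$ and all $h\in H_n$.

Stone (1985) proved that $\hat h_n$ is asymptotically optimal under Condition 1 when the observations are independent, $p$ is bounded, and $\#H_n$ grows at most like a power of $n$. His proof uses moments whose order increases with that power and with $\beta$. For compactly supported densities, the order of independence actually needed depends on neither.

**THEOREM 1.** *Suppose that $p$ is bounded and compactly supported, that Condition 1 holds, and that the observations are 8-wise independent. Then $\hat h_n$ is asymptotically optimal. No bound on $\#H_n$ is required.*

No rule can do with less, even for the most familiar collection of histograms.

**CONDITION 2.** $d=1$, $H_n$ contains $(0,1/m)$ for $1\le m\le n$, and $\#H_n$ grows at most like a power of $n$.

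**THEOREM 2.** *There is an absolute constant $c_0>0$ with the following property. Under Condition 2, for every selection rule $h_n$ there are a continuous density $p$, vanishing outside $[0,1]$ and satisfying Condition 1 with $\beta=2$, and a 7-wise independent sequence with density $p$, such that*
$$\Pr\big(L_{nh_n}>(1+c_0)\min_hL_{nh}\big)\ge c_0\quad\text{for infinitely many }n.$$

**THEOREM 3.** *Let $f_0$ be an infinitely differentiable density that vanishes outside $[0,1]$ and equals one on $[1/5,4/5]$. Under Condition 2, there is a 7-wise independent sequence with density $f_0$ for which $\limsup_nL_{n\hat h_n}/\min_hL_{nh}\ge1+c_0$ with probability one.*

Whether compact support can be dropped from Theorem 1 is not settled here.

The criterion is due to Rudemo (1982) and Stone (1985). For later oracle inequalities with independent data see Lerasle (2012), Celisse (2014), and Arlot and Lerasle (2016). For optimal selection under mixing conditions see Hart and Vieu (1990) and Lerasle (2011). Theorem 1 assumes neither mixing nor stationarity. Pairwise independence suffices for the strong law (Etemadi, 1981), whereas no finite order suffices for the central limit theorem (Bradley and Pruss, 2009). The model for an exact finite order is the threshold five for hashing by linear probing (Pagh, Pagh and Ružić, 2009; Pătraşcu and Thorup, 2016).

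## 2. Motivation for the number eight.

Set $\nu_n=n(P_n-P)$ and $Q_{nh}=\sum_z\nu_n^2(I_{hz})$, and write $\nu_n(f)=\int f\,d\nu_n$. Expanding squares gives Stone's identities
$$L_{nh}=u_h^2+\frac{Q_{nh}}{n^2v_h},\qquad K_{nh}+\int p^2+\frac{2\nu_n(p)}n=L_{nh}-\frac{2(Q_{nh}-n)}{n^2v_h}-\frac{2\nu_n(p_h-p)}n.\tag{1}$$

The rest of this section is heuristic. In any dimension there are, up to logarithms, about $D$ essentially different grids with about $D$ cells on the support. For $D\le n$, the ratio $Q_{nh}/n$ has variance of order $1/D$. Chebyshev's inequality therefore just fails to control all the grids, while a fourth moment succeeds. Since $Q_{nh}$ is a sum over pairs, its fourth moment involves eight observations at a time.

For the converse, cut an interval into short blocks. Make the imbalance between the two halves of a block too variable in some blocks and not variable enough in others, following a sinusoid of random frequency. A grid of matching frequency is affected. A block is revealed only by two of its observations, so seven observations reveal at most three blocks. Through products of at most three of its values, the sinusoid looks like white noise. The whole sample does show the pattern, but cannot tell whether it belongs to the noise or to the density.

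## 3. Proof of Theorem 1.

After an affine change of scale, $p$ vanishes outside $[0,1]^d$. Set $\tau=\sup p\ge1$ and $J_{nh}=u_h^2+1/(nv_h)$. Fix $0<\gamma\le1/2$. The first two lemmas do not use Condition 1.

**LEMMA 1.** *With probability one, $\max_h|Q_{nh}-n|/\{n(1+n^\gamma v_h)\}\to0$.*

**LEMMA 2.** *With probability one, $\max_h|\nu_n(p_h-p)|/(nJ_{nh}+n^\gamma)\to0$.*

Condition 1 gives $nJ_{nh}\ge\min(\alpha,1)n^{1/(1+\beta)}$. Take $\gamma\le1/(1+\beta)$. By the lemmas, $L_{nh}$ and the right side of the second identity in (1) both equal $J_{nh}(1+o(1))$, uniformly in $h$. Theorem 1 follows, and it remains to prove the lemmas.

Let $N$ be a large power of two, $\ell=\log N$, and $\epsilon=N^{-\gamma/(8d+8)}$. Positive constants $c,C$ depend only on $d,\tau,\gamma$. Rectangles are half-open with sides parallel to the axes, and $|G|$ denotes volume.

**LEMMA 3.** *Let $\mu\ge1$, and define $V_n$ in either of the following ways.*

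(a) *$V_n=T_n-ET_n$, where $T_n=\sum_kw_k\nu_n^2(A_k)$, the finitely many sets $A_k$ are disjoint, $0\le w_k\le1/(1+NP(A_k))$, and $N\sum_kw_kP(A_k)\le\mu$.*

(b) *$V_n=\nu_n(f)$, where $|f|\le\tau$ and $N\int f^2\le\mu$.*

*Then $E\max_{n\le2N}V_n^4\le C\ell^4\mu^2$.*

PROOF. As in the Rademacher–Menshov inequality, $\max V_n^4\le C\ell^3\sum(\Delta V)^4$, the increments being taken over all dyadic subintervals of $[0,2N]$ with integer endpoints. The expectation of the right side involves at most eight observations at a time, so it may be computed under full independence. Then $V_n$ is a martingale. By Burkholder's inequality, the intervals of any one length contribute at most $CEV_{2N}^4$ to the expected sum. It thus suffices to show that $EV_{2N}^4\le C\mu^2$ under independence. In case (b) this is immediate.

In case (a), $T_n=\sum_{i,i'}g(X_i,X_{i'})$, where
$$g(x,y)=\sum_kw_k(1_{A_k}(x)-P(A_k))(1_{A_k}(y)-P(A_k)).$$
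The hypotheses give $|g|\le2$, $g(x,x)\ge0$, and
$$Eg(X_1,X_1)\le\mu/N,\qquad Eg^2(X_1,X_2)\le\mu/N^2,\qquad\sup_xEg^2(x,X_1)\le C/N.$$
The centered diagonal sum therefore has fourth moment at most $C\mu^2$. In the fourth power of the off-diagonal sum, a term has mean zero if some index occurs only once. By the Schwarz inequality, the other terms with four, three and two distinct indices have means bounded by $\mu^2/N^4$, $C\mu/N^3$ and $C\mu/N^2$, respectively. Summing proves the claim. ∎

Let $\nu_n^*(G)$ be the supremum of $|\nu_n(R)|$ over rectangles $R\subset G$.

**LEMMA 4.** *Consider finitely many disjoint rectangles $G\subset[-2,4]^d$, with weights $0\le w_G\le1/(1+\tau N|G|)$. Suppose $\mu\ge1$ and $\tau N\sum w_G|G|\le\mu$. Except on an event of probability at most $\ell^C\mu^{-2}$,*
$$\sum_Gw_G\,\nu_n^*(G)^2\le\ell^C\mu\quad\text{for all }n\le2N.$$

PROOF. For $k\in\{0,\dots,\log_2N\}^d$, divide the $j$th side of each $G$ into $2^{k_j}$ equal parts, and call the resulting rectangles pieces of level $k$. A rectangle made of finest pieces of $G$ is a disjoint union of at most $C\ell^d$ pieces. Any rectangle in $G$ lies between two such rectangles, the inner one possibly empty, whose volumes differ by at most $2d|G|/N$. Hence
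$$\nu_n^*(G)^2\le C\ell^d\sum_{\text{pieces }A\text{ of }G}\nu_n^2(A)+C|G|^2.$$
Apply Lemma 3(a) to each level. Since $ET_n\le2\mu$, the bound $\max_nT_n\le3\mu$ fails with probability at most $C\ell^4\mu^{-2}$. There are $O(\ell^d)$ levels. ∎

*Reduction to $b_j\le2$.* If some widths of $h$ exceed two, replace them by two and choose the origin so that the new grid $h'$ induces the same partition of the unit cube, up to null sets. Then $Q_{nh}=Q_{nh'}$ and $v_{h'}\le v_h$, so Lemma 1 for $h'$ implies it for $h$.

On the cube, $p_h=(v_{h'}/v_h)p_{h'}$. At most half of each cell of $h$ lies in the cube, so $u_h^2\ge\frac12\int p^2\ge\frac12$. Also $\nu_n(p)=o(n)$ almost surely, by Lemma 3(b). Lemma 2 for $h'$ now gives $\nu_n(p_h-p)=o(n+1/v_h)=o(nJ_{nh})$.

*Clusters.* It is therefore enough to treat, for $N\le n<2N$, a finite set of grids with $0\le a_j<b_j\le2$. The *shape* of such a grid is the vector of integer powers of two $s_j$ with $s_j/2<b_j\le s_j$. Put $s=\prod s_j$. Only the cuts
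$$t_{ji}(h)=a_j+ib_j,\qquad -1\le i\le2/s_j,$$
and the $O(1/s)$ cells between them matter. Specify each $a_j$ to within $\epsilon s_j/2$ and each $b_j$ to within $\epsilon s_j^2/4$. This divides the grids of one shape into at most $C\epsilon^{-2d}/s$ *clusters*, on each of which $t_{ji}$ varies by at most $\epsilon s_j$.

Let $\mathcal C$ be a nonempty subset of a cluster. In direction $j$, the *gaps* $[\min_{\mathcal C}t_{ji},\max_{\mathcal C}t_{ji})$ alternate with intervals of length at least $s_j/4$. The two outermost gaps miss $[0,1]$ and are discarded. Products of the long intervals are the *cores* $\bigcap_{h\in\mathcal C}I_{hz}$. Let $\mathcal G(\mathcal C)$ consist of the other products, in which at least one factor is a gap.

This family has at most $C/s$ members, each of volume at most $s$, and total volume at most $C\epsilon$. Within the cube, each cell of each $h\in\mathcal C$ consists of its core and subrectangles of at most $3^d$ adjoining members. Each member adjoins at most $2^d$ cores.

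PROOF OF LEMMA 1. First let $s\ge N^{-3/2}$. Put
$$M=N(1+N^\gamma s),\qquad w=1/(1+\tau Ns),\qquad\mu=wM.$$
Considering $Ns\ge1$ and $Ns<1$ separately shows that $\mu\ge cN^\gamma$ and $s\mu^2\ge cN^\gamma$.

Choose $h'$ in a cluster $\mathcal C$, and note that $|EQ_{nh'}-n|\le n\tau s\le CN^{-\gamma}M$. Apply Lemma 3(a) to its cells, and Lemma 4 to $\mathcal G(\mathcal C)$ with $C\epsilon\mu$ in place of $\mu$, using the constant weight $w$. Outside an event of probability $\ell^C\epsilon^{-4}\mu^{-2}$, for all $h\in\mathcal C$ and $N\le n<2N$,
$$|Q_{nh'}-n|\le C\epsilon M,\qquad\big(Q_{nh}^{1/2}-Q_{nh'}^{1/2}\big)^2\le C\sum_{G\in\mathcal G(\mathcal C)}\nu_n^*(G)^2\le\ell^C\epsilon M.$$
Thus $|Q_{nh}-n|\le\ell^C\epsilon^{1/2}M$. There are $O(\ell^d)$ shapes, so the exceptional probabilities total at most $\ell^C\epsilon^{-2d-4}N^{-\gamma}\le\ell^CN^{-\gamma/2}$.

Now let $s<N^{-3/2}$. Two observations in the same cell satisfy $\prod_j|X_{ij}-X_{i'j}|\le N^{-3/2}$. The expected number of such pairs among the first $2N$ observations is at most $\ell^CN^{1/2}$. Outside an event of probability $\ell^CN^{-1/4}$ there are at most $N^{3/4}$ of them. The squared cell counts then sum to $n+o(n)$ for all these grids. Since $\sum_z(nP(I_{hz}))^2\le n^2\tau s=o(n)$, it follows that $Q_{nh}=n+o(n)$.

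The Borel–Cantelli lemma, applied along the powers of two, completes the proof. ∎

PROOF OF LEMMA 2. Let $D\ge N^\gamma$ be a power of two. It suffices to show that $\nu_n(p_h-p)=o(D)$, uniformly in $D$ and in the grids with $Nu_h^2+1/v_h\le D$. These grids meet at most $C\epsilon^{-2d}D(\log D)^d$ clusters. Let $\mathcal C$ consist of those in one cluster.

Let $c_z$ be the mean of $p$ on the $z$th core of $\mathcal C$, and put $q_h=\sum_zc_z1_{I_{hz}}$. The function $p-p_h$ integrates to zero on a cell, and the core omits a fraction at most $C\epsilon$ of the cell. The Schwarz inequality on the omitted part gives $\int(q_h-p_h)^2\le C\epsilon u_h^2$. By Lemma 1, almost surely $Q_{nh}/v_h\le CND$ for all large $N$. Hence, for $h,h'\in\mathcal C$,
$$|\nu_n(q_h-p_h)|\le C(\epsilon u_h^2Q_{nh}/v_h)^{1/2}\le C\epsilon^{1/2}D,\qquad\int(q_h-q_{h'})^2\le CD/N.\tag{2}$$

For each $j$, choose three grids in $\mathcal C$ whose points $(a_j,b_j)$ span a triangle of largest area. If all these points are collinear, use the two extreme ones. Every other point is an affine combination of the chosen ones, with coefficients in $[-1,1]$. Let $r_{ji}$ be the length of the range of $t_{ji}$ over the chosen grids. Specifying the coefficients to within $\epsilon/2$ divides $\mathcal C$ into at most $C\epsilon^{-2d}$ classes $\mathcal C'$, on each of which every $t_{ji}$ varies by at most $\epsilon r_{ji}$.

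Let $e_j$ be the $j$th unit vector. Consider the rectangle whose $j$th side lies between $t_{jz_j}(h)$ and $t_{jz_j}(h')$, and whose other sides are those of the $z$th core of $\mathcal C$. On it, $|q_h-q_{h'}|=|c_{z+e_j}-c_z|$. Applying (2) to pairs of chosen grids therefore gives
$$\sum_z(c_{z+e_j}-c_z)^2\,r_{jz_j}\,s/s_j\le CD/N.$$
For $G\in\mathcal G(\mathcal C')$, let $o_G\le\tau$ be the oscillation of $c_z$ over the adjoining cores. Then $o_G^2$ is at most $C$ times the sum of the squared jumps between these cores. Each such jump is in a direction $j$ in which $G$ has a gap, and then $|G|\le\epsilon r_{jz_j}s/s_j$. Each jump is used boundedly often. Consequently
$$\sum_Go_G^2|G|\le C\epsilon D/N,\qquad|\nu_n(q_h-q_{h'})|\le C\sum_Go_G\nu_n^*(G)\quad(h,h'\in\mathcal C').$$

Put $w_G=1/(1+\tau N|G|)$. The rectangles with $N|G|>\epsilon^{1/2}$ satisfy $\sum o_G^2/w_G\le C\epsilon^{1/2}D$, and Lemma 4 applies to them with $\mu=CD$. The others satisfy $\sum o_G^2/w_G\le CD$, and Lemma 4 applies with $\mu=C\epsilon^{1/2}D$. The Schwarz inequality in each group yields
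$$|\nu_n(q_h-q_{h'})|\le\ell^C\epsilon^{1/4}D\qquad(h,h'\in\mathcal C'),$$
except with probability $\ell^C\epsilon^{-1}D^{-2}$. For one fixed $h'\in\mathcal C'$, Lemma 3(b) gives $|\nu_n(p_{h'}-p)|\le\epsilon D$, except with probability $C\ell^4\epsilon^{-4}D^{-2}$. Together with (2), these are the required bounds.

The exceptional probabilities total at most
$$\ell^C\epsilon^{-4d-4}\sum_D(\log D)^d/D\le\ell^CN^{-\gamma/2},$$
and the Borel–Cantelli lemma applies again. ∎

## 4. Proofs of Theorems 2 and 3.

Fix $f_0$ as in Theorem 3. The absolute constant $\lambda\in(0,1/8)$ will be chosen in Lemma 8. Call a density $f$ *admissible* if it is Lipschitz, equals $f_0$ outside $[1/5,4/5]$, and satisfies $\sup|f-f_0|<\lambda$. Fix such an $f$, and let $B\to\infty$ through perfect squares. Put
$$n=B^{5/2},\qquad\ell=\log n,\qquad t_0=\sqrt2-1.$$

*The densities.* The *blocks* are the intervals $[(i-\frac12)/B,(i+\frac12)/B)$ with $1/4\le i/B\le1/4+\lambda$. Let $\chi_i$ equal $1$ on the left half of block $i$, $-1$ on the right half, and $0$ elsewhere. Obtain $\bar f$ from $f$ by replacing it on each block by its mean $f_i$ there. Let $\zeta$ be continuous, vanish outside $[1/2,3/4]$, and consist there of $B^{1/2}$ periods of a triangular wave with mean zero and slopes $\pm(24t_0^3B^3/n)^{1/2}$. For numbers $|\xi_i|\le\ell$, set
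$$p=\bar f+\zeta+\sum_if_i\delta_i\xi_i\chi_i,\qquad\delta_i=(nf_i/B)^{-1/2}.$$
Then $\sup|p-f|=O(B^{-1/4})$, and $p$ is a density for large $B$.

*The modulation.* Let $m$ be uniform on $\{1,\dots,B\}$, let $\sigma$ be an independent fair sign, and put $\eta_i=\sigma\cos(2\pi mi/B)$. Since $0<i<B/2$,
$$E\eta_i=E\eta_i\eta_j=E\eta_i\eta_j\eta_k=0\quad\text{for distinct }i,j,k.\tag{3}$$
Random linear phases (see Joffe, 1971) and a common random sign are classical devices for producing limited independence.

Let $Z$ be standard normal, with density $\phi$, and put $\psi(x)=(e^{-1/2}-\cos x)/4$. Then
$$|\psi|<0.41,\qquad E\psi(Z)=EZ\psi(Z)=0,\qquad\kappa:=EZ^2\psi(Z)=e^{-1/2}/4.$$

Let $N_i$ and $S_i$ count the observations in block $i$ and in its left half. Call $N_i$ *typical* if $|N_i-nf_i/B|\le\ell(n/B)^{1/2}$. Under the product law $P^n$, all the $N_i$ are typical with probability tending to one. Given $N_i$, the variable $S_i$ is binomial with success probability $\pi_i=(1+\delta_i\xi_i)/2$. Let $W_i$ be its standardized version, and put $e_n=\ell^3(B/n)^{1/2}$. For typical $N_i$, Stirling's formula and Hoeffding's inequality give
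$$\Pr(W_i=x\mid N_i)=2N_i^{-1/2}\phi(x)(1+O(e_n)),\qquad\Pr(|W_i|>\ell/3\mid N_i)\le2e^{-c\ell^2},\tag{4}$$
the first relation holding for attainable $|x|\le3\ell$. Hence $E[F(W_i)\mid N_i]=EF(Z)+O(e_n)$ for any fixed smooth $F$ such that $F$ and $F'$ have polynomial growth.

For typical $N_i$, define $g_i=\psi(W_i)-\theta_1-\theta_2\sin W_i$, choosing $\theta_1,\theta_2$ so that, under $P^n$,
$$E[g_i\mid N_i]=E[g_iS_i\mid N_i]=0.\tag{5}$$
Since $E\sin Z=0$ and $EZ\sin Z\ne0$, this is possible with $\theta_1,\theta_2=O(e_n)$. Thus $|g_i|\le1/2$ and $E[g_iW_i^2\mid N_i]=\kappa+o(1)$. For atypical $N_i$, set $g_i=0$.

*Two models.* Let $\Phi$ be the standard normal law conditioned on $[-\ell,\ell]$, and let $\bar\psi=\int\psi\,d\Phi=O(e_n)$.

- **Model I.** Given $\eta$, the $\xi_i$ are independent, with densities $1+\eta_i(\psi-\bar\psi)$ relative to $\Phi$. Given $\eta$ and $\xi$, the sample has law $P^n$.
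- **Model II.** The $\xi_i$ are independent with law $\Phi$, and independent of $(m,\sigma)$. Given $\eta$ and $\xi$, the sample has density $\prod_i(1+\eta_ig_i)$ relative to $P^n$.

For a grid $h=(a,b)$, write $t=1/(Bb)$, let $\Pi_h$ denote averaging over its cells, and put $\omega_i(h)=B\int(\Pi_h\chi_i)^2\in[0,1]$. Set
$$\rho(t)=t+\frac{t_0^3}{2t^2},\qquad R(h)=\rho(t)+\frac1B\sum_if_i(1-\omega_i(h)),\qquad\Gamma(h)=\frac\kappa B\sum_i\eta_if_i\omega_i(h).$$
The function $\rho$ has its unique minimum at $t_0$, and $\rho(t_0)<0.63$.

**LEMMA 5.** *In Model II, given $\xi$ alone, the observations are 7-wise independent with density $p$.*

**LEMMA 6.** *The total variation distance between the laws of $(m,\sigma,X_1,\dots,X_n)$ in the two models tends to zero.*

**LEMMA 7.** *For a sufficiently small constant $t_1\in(0,t_0/2)$, call $h$ moderate if $t_1\le t\le3$. Uniformly over moderate $h\in H_n$,*
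$$\frac nBL_{nh}=\begin{cases}R(h)-\Gamma(h)+o_P(1)&\text{in Model I},\\ R(h)+\Gamma(h)+o_P(1)&\text{in Model II}.\end{cases}$$
*In both models, with probability tending to one, $(n/B)L_{nh}\ge1$ for all other $h\in H_n$. These conclusions persist if a fixed number of observations are replaced, uniformly in the replacement values.*

**LEMMA 8.** *There are absolute constants $\lambda\in(0,1/8)$ and $c_1\in(0,1)$ such that, for large $B$ and $|m/B-t_0|\le\lambda$, the grid $h^*=(0,1/m)$ satisfies*
$$R(h^*)\le\inf R+c_1\lambda,\qquad\rho(m/B)\le\rho(t_0)+c_1\lambda,\qquad\sigma\Gamma(h^*)\ge2c_1\lambda,$$
*the infimum being over all grids.*

The theorems are deduced first, with $c_0=c_1\lambda/2$.

PROOF OF THEOREM 2. Replace the first $r$ observations, $r$ fixed, by variables $Y_1,\dots,Y_r$ with any fixed joint law, independent of everything else. By Lemma 6, the two models can be coupled so that $m$, $\sigma$ and the selected grid agree with probability tending to one.

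Let $h^0$ minimize $R$ over the moderate grids in $H_n$, and put $R_0=R(h^0)$. Then $R_0<0.9$ for large $B$. Since $h^0$ is not random, (3) gives $\Gamma(h^0)=o_P(1)$. Measure losses in units of $B/n$. By Lemma 7, the losses of the selected grid in the two models add up to at least $2R_0-o_P(1)$.

The event $|m/B-t_0|\le\lambda$ has probability $2\lambda+o(1)$. On it, use $h^*$ in the model where $\Gamma(h^*)$ lowers the loss, and use $h^0$ in the other. By Lemma 8, the two minimal losses add up to at most $2R_0-c_1\lambda+o_P(1)$. Hence, for large $B$, in at least one model
$$\Pr\big(L_{nh_n}>(1+c_0)\min_hL_{nh}\big)>3\lambda/4.\tag{6}$$
Fix a value of $\xi$ for which (6) holds conditionally. The density $p$ is now fixed, and $X_{r+1},\dots,X_n$ are 7-wise independent with that density, whichever model was used.

Repeat this step, starting from $f^{(0)}=f_0$ and $n_0=0$. Stage $k$ uses an admissible $f^{(k-1)}$ and takes all the previous observations as the $Y$'s. It produces $n_k>n_{k-1}$, a density $p^{(k)}$ arbitrarily close to $f^{(k-1)}$ in the uniform norm, and a new segment of observations independent of the earlier segments.

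Changing the density in the definition of the loss changes $L_{nh}^{1/2}$ by at most the $L^2$ distance. So there is an $\epsilon_k>0$, with $n_k\epsilon_k\le2^{-k}\lambda/4$, such that (6) persists when the losses are measured from any density within $\epsilon_k$ of $p^{(k)}$ in $L^2$.

Obtain $f^{(k)}$ by adding to $f^{(k-1)}$ the convolution of $p^{(k)}-f^{(k-1)}$ with a narrow uniform density. If the width is small enough, $f^{(k)}$ is admissible and within $\epsilon_k/2$ of $p^{(k)}$ in $L^2$. Choose the later steps so that their uniform norms sum to less than $\epsilon_k/2$, for every $k$. Then $f^{(k)}$ converges uniformly to a continuous density $p$, with $\|p-p^{(k)}\|_2\le\epsilon_k$.

Finally, treat each observation $x$ of segment $k$ independently as follows. Retain it with probability $\min(1,p(x)/p^{(k)}(x))$, and otherwise redraw it from the density proportional to $(p-p^{(k)})_+$. The resulting sequence is 7-wise independent with density $p$. The probability that any observation is redrawn is at most $\sum n_k\epsilon_k\le\lambda/4$. The probability in Theorem 2 is therefore at least $\lambda/2$ at every $n_k$.

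To check Condition 1, suppose that a density has slope at least $\varsigma$, or at most $-\varsigma$, throughout an interval of length $\Lambda$. A grid cuts this interval into at most $2+\Lambda/b$ parts. A part of length $x$ contributes at least $\varsigma^2x^3/12$ to $u_h^2$. By convexity, the interval contributes at least
$$c\,\varsigma^2\Lambda\min(\Lambda,b)^2.\tag{7}$$
Since $p=f_0$ on $[0,1/5]$, where $f_0$ rises from zero to one, Condition 1 holds with $\beta=2$. ∎

PROOF OF THEOREM 3. Use Model II with $f=f_0$, $\xi=0$ and $\zeta=0$, so that $p=f_0$. Now take $n=\lceil6t_0^3B^3/\int(f_0')^2\rceil$. Lemma 5 is unchanged. It is verified after the proof of Lemma 7 that, uniformly over moderate $h\in H_n$,
$$\frac nBL_{nh}=\rho(t)+\Gamma(h)+o_P(1),\qquad\frac nB\Big(K_{nh}+\int p^2+\frac{2\nu_n(p)}n\Big)=\rho(t)-\Gamma(h)+o_P(1),\tag{8}$$
and that the other assertions of Lemma 7 remain valid.

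Suppose $\sigma=1$ and $|m/B-t_0|\le\lambda$, an event of probability $\lambda+o(1)$. If $\hat h_n$ is moderate, comparison with $h^*$ shows that $\rho-\Gamma\le\rho(t_0)-c_1\lambda+o_P(1)$ at $\hat h_n$. Since $\rho\ge\rho(t_0)$, its loss in units of $B/n$ is at least $\rho(t_0)+c_1\lambda-o_P(1)$. If it is not moderate, its loss is at least one. The fixed grid $(0,1/\lfloor t_0B\rfloor)$ has loss $\rho(t_0)+o_P(1)$.

Thus, for fixed $r$ and large $B$, there is an event of probability at least $\lambda/2$ on which the loss ratio exceeds $1+c_0$, whatever values replace the first $r$ observations. Join independent segments as before, with no redrawing. These events are then independent, and the second Borel–Cantelli lemma applies. ∎

In the remaining proofs, $\mathcal F$ records the block containing each observation, and the values of the observations lying in no block. Given $\mathcal F$, $\xi$ and $\eta$, the configurations in different blocks are independent in both models. By (5), the law of $\mathcal F$ is the same as under $P^n$. It depends on neither $\xi$ nor $\eta$.

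PROOF OF LEMMA 5. By (5) and symmetry among the observations in a block, $E[g_i\mid\mathcal F,X_j]=0$ under $P^n$ for every $j$. Let $T$ be a set of seven indices. Under $P^n$,
$$E\Big[\prod_i(1+\eta_ig_i)\,\Big|\,\mathcal F,X_T\Big]=\prod_i\big(1+\eta_iE[g_i\mid\mathcal F,X_T]\big).$$
A factor differs from one only if its block contains at least two of the seven observations. There are at most three such blocks, so by (3) the average over $\eta$ equals one. ∎

PROOF OF LEMMA 6. Condition on $m$, $\sigma$ and $\mathcal F$, with all $N_i$ typical. The $S_i$ are then independent in both models, and given them the two laws of the sample coincide.

Fix a block and drop its index. Let $E_0$ refer to $\xi\sim\Phi$ followed by binomial sampling. Relative to the resulting law of $S$, the two models have densities
$$1+\eta E_0[\psi(\xi)-\bar\psi\mid S]\qquad\text{and}\qquad1+\eta E_0[g\mid S],$$
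both between $1/2$ and $3/2$.

Put $y=(2S-N)/\sqrt N$. The event $|y|>\ell$ has probability $O(e^{-c\ell^2})$. For $|y|\le\ell$ we have $W=y-\xi+O(e_n/\ell)$. By (4), the conditional density of $\xi$ given $S$ is then proportional to $\phi(\xi)\phi(y-\xi)(1+O(e_n))$ on $[-\ell,\ell]$. This law is within $O(e_n)$ in total variation of the normal law with mean $y/2$ and variance $1/2$. Under the latter, $\xi$ and $y-\xi$ have the same distribution.

The two densities therefore differ by $O(e_n)$ when $|y|\le\ell$, and their squared Hellinger distance is $O(e_n^2)$. The sum over blocks is $O(Be_n^2)=O(\ell^6B^{-1/2})$, which tends to zero. ∎

PROOF OF LEMMA 7. Let $h$ be moderate. Each cell meets boundedly many blocks, and each block meets boundedly many cells. The following consequence of the Marcinkiewicz–Zygmund inequality will be used: if $O(B)$ centered terms have $L^r$ norms at most $A$, $r\ge2$, and can be split into boundedly many families of independent terms, their sum has $L^r$ norm $O(AB^{1/2})$. The same holds with conditional centering and conditional independence. Since $r$ is arbitrary and $\#H_n$ is at most a power of $B$, such sums are $o_P(AB)$ uniformly in $h$.

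*Bias.* First, $\|\bar f-\Pi_h\bar f\|_2^2=O(B^{-2})=o(B/n)$. Only $O(B^{1/2})$ cells contain a corner of $\zeta$, so
$$\|\zeta-\Pi_h\zeta\|_2^2=(1+o(1))\frac{b^2}{12}\int(\zeta')^2=\frac Bn\Big(\frac{t_0^3}{2t^2}+o(1)\Big).$$
The residual of $\sum f_i\delta_i\xi_i\chi_i$ has support disjoint from that of $\zeta-\Pi_h\zeta$. Its squared norm is a banded quadratic form in $\xi$, with entries $O(1/n)$ and diagonal $f_i(1-\omega_i)/n$. Given $\eta$, the $\xi_i$ are independent and symmetric, with bounded moments of each order. Their variances are $1+\kappa\eta_i+o(1)$ in Model I and $1+o(1)$ in Model II. By (3), $B^{-1}\sum\eta_if_i=o_P(1)$. Therefore $(n/B)u_h^2$ equals $R(h)-t-\Gamma(h)+o_P(1)$ in Model I and $R(h)-t+o_P(1)$ in Model II.

*Variance.* Condition on $\xi$ and $\eta$. For independent observations, Lemma 4 of Stone (1985) states that
$$E(Q_{nh}-n)^{2r}\le C_rn^r\{1+(nv_h\sup p)^r\},\qquad r=1,2,\dots.$$
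Thus $Q_{nh}=n+o_P(n)$ uniformly in Model I. By Jensen's inequality the same is true of $E[Q_{nh}\mid\mathcal F]$, computed under $P^n$.

In Model II, the law of a cell count has bounded density relative to its binomial law. Each $\nu_n^2(I_{hz})$ therefore has $L^r$ norm $O(n/B)$, and $Q_{nh}$ is uniformly within $o_P(n)$ of its conditional mean given $\mathcal F$. Since $Q_{nh}$ is a sum of functions of at most two observations, the argument of Lemma 5 shows that this mean is
$$E[Q_{nh}\mid\mathcal F]+\sum_i\eta_iE[g_iQ_{nh}\mid\mathcal F],$$
with expectations under $P^n$.

Only pairs within block $i$ contribute to the $i$th term. An observation in that block with $\chi_i=\pm1$ falls in a cell $I$ with conditional probability $B\int_I|\chi_i|\pm B\int_I\chi_i$. The products of these signs over ordered pairs of distinct observations sum to $(2S_i-N_i)^2-N_i$. Hence, for typical $N_i$, (5) gives
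$$E[g_iQ_{nh}\mid\mathcal F]=\sum_I\Big(B\int_I\chi_i\Big)^2\,4N_i\pi_i(1-\pi_i)\,E[g_iW_i^2\mid N_i]=nb\,f_i\,\omega_i(h)(\kappa+o(1)).$$
It follows that $(n/B)Q_{nh}/(n^2b)$ equals $t+o_P(1)$ in Model I and $t+\Gamma(h)+o_P(1)$ in Model II. With (1), this proves both expansions.

Replacing a fixed number of observations changes $Q_{nh}^{1/2}$ by $O(1)$, which does not affect them.

*Other grids.* If $t>3$, merge cells to obtain a grid $h'$ with $3/2<t'\le3$. Since $\Pi_{h'}$ is a contraction, $L_{nh}\ge\int(p_{nh'}-p_{h'})^2$. The variance calculation applies to the merged grids, and $|\Gamma|<1/4$, so the required bound follows. If $t<t_1$, apply (7) on the linear pieces of $\zeta$, whose slopes dominate those of $f$. This gives $(n/B)u_h^2\ge c\min(B,t^{-2})$, which is at least one if $t_1$ is small. ∎

In the setting of Theorem 3 the variance calculation is unchanged. Taylor expansion gives $u_h^2\sim b^2\int(f_0')^2/12$ uniformly in the origin, as in Freedman and Diaconis (1981), and (7) applied to $f_0$ handles $t<t_1$.

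For moderate $h$, $\sup|p_h-p|=O(1/B)$. The conditional mean of $\nu_n(p_h-p)$ given $\mathcal F$ and $\eta$ is the same as under $P^n$, so it has $L^r$ norm $O(n^{1/2}/B)$. The centered contributions of the blocks are conditionally independent, with $L^r$ norms $O((n/B)^{1/2}/B)$. Hence $\nu_n(p_h-p)$ has $L^r$ norm $O(B^{1/2})$ and is uniformly $o_P(B)$, also after a fixed number of replacements. Now (8) follows from (1).

PROOF OF LEMMA 8. For $t<1$, a block contains at most one cut. Direct integration gives $\omega_i(h)=\omega(t,it-a/b)$, where
$$\omega(t,y)=2t\Big(\frac12-\frac{\operatorname{dist}(y,\mathbb Z)}t\Big)_+^2.$$
Put $A_0=\int_0^1\omega(t_0,y)\,dy$ and $A_1=\int_0^1\omega(t_0,y)\cos2\pi y\,dy$. Since $t_0<1/2$, the cosine is positive on the support of $\omega(t_0,\cdot)$, so $A_1>0$.

Let $F(t,y)$ be continuous, with period one in $y$. Its average along $y+it$ over $M$ consecutive integers $i$ tends to $\int_0^1F(t_0,y)\,dy$ as $M\to\infty$ and $t\to t_0$, uniformly in the starting point. For $t=t_0$ this is equidistribution for an irrational rotation. The general case follows by cutting the sum into runs of a large fixed length and using continuity.

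Let $B\to\infty$ and then $\lambda\to0$. Since $\rho\le R\le\rho+2\lambda$, only grids with $t=t_0+O(\lambda^{1/2})$ matter in $\inf R$. There are $\lambda B+O(1)$ blocks, and $|f_i-1|\le\lambda$. Therefore, uniformly over admissible $f$ and $|m/B-t_0|\le\lambda$,
$$\inf R\ge\rho(t_0)+\lambda(1-A_0)-o(\lambda),\qquad R(h^*)=\rho(t_0)+\lambda(1-A_0)+o(\lambda),$$
$$\rho(m/B)=\rho(t_0)+O(\lambda^2),\qquad\sigma\Gamma(h^*)=\kappa A_1\lambda+o(\lambda).$$
Take $c_1=\kappa A_1/3$ and $\lambda$ sufficiently small. ∎
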